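# Sequential Noise Contrastive Estimation for Conditional Models: Instance Optimality and a Quadratic Saving in Negative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise Contrastive Estimation (NCE) fits a conditional model by comparing each observed label with $K$ sampled negative labels. We ask how well any algorithm can do with $K$ negatives per example on average. We prove a lower bound for all adaptive algorithms, on each individual problem. We then give an algorithm, sequential NCE, that attains it for every finite class of scoring functions, up to a constant and the usual logarithm of the class size. The guarantee holds in finite samples and needs the partition function to be known only within a constant factor. In smooth parametric models, the asymptotic covariance of sequential NCE is exactly twice the lower bound. Neither standard variant of NCE is optimal: there are problems that sequential NCE solves with $O(T)$ examples and negatives, while binary and ranking NCE need $\Omega(T^2)$ negatives for every choice of $K$. Without some knowledge of the partition function, no algorithm avoids this quadratic loss.

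## 1 Introduction

We study how many negative examples are needed to estimate a conditional model
$$p_x(y)=\frac{q_x(y)\exp(s^*(x,y))}{Z(x)},\qquad Z(x)=\sum_y q_x(y)\exp(s^*(x,y)).\tag{1}$$
Here $x$ is a context, $y$ is a label, $q_x$ is a noise distribution that can be sampled, and $s^*$ is an unknown scoring function. The label set is too large for the partition function $Z(x)$ to be computed.

Two methods are in wide use. *Binary NCE* classifies labels as observed or sampled (Gutmann and Hyvärinen, 2012; Mnih and Teh, 2012). *Ranking NCE*, also called InfoNCE or sampled softmax, picks the observed label out of a list containing $K$ negatives (Jozefowicz et al., 2016; van den Oord et al., 2018).

Ma and Collins (2018) showed that the dependence of $Z$ on $x$ separates the two. Ranking NCE is consistent whatever $Z$ is, while binary NCE can be inconsistent when $Z$ takes just the two values 4 and 6. They also bounded the gap to maximum likelihood for large $K$. Their experiments suggest that neural language models have a partition function that is only approximately constant.

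These results describe two particular estimators. They leave open what statistical price must be paid for using few negatives, and whether either estimator pays more than that. Our results are as follows:

- We define an explicit divergence $D_K$. No algorithm that draws $K$ negatives per example on average can rule out a scoring function $s$ with $D_K(s)\ll 1/n$.

- When $\log Z$ is bounded, sequential NCE draws $O(K)$ negatives per example on average and returns $\hat s$ with $D_K(\hat s)=O(\log|\mathcal F|/n)$. The finite class $\mathcal F$ is arbitrary. No bound on the scores or on $p_x/q_x$ is needed, and contexts need not repeat.

- Every algorithm that chooses the number of negatives before looking at the observed label can be quadratically worse. If $\log Z$ is unrestricted, every algorithm can suffer this loss.

- For smooth parametric models we prove a Cramér–Rao bound for all negative sampling algorithms. Sequential NCE is consistent without knowledge of $Z$, and is within a factor 2 of the bound for the negatives that it draws.

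## 2 Basic Assumptions

The setting is as follows:

- Contexts are drawn from a distribution on an arbitrary measurable space $\mathcal X$. The label set $\mathcal Y$ is finite. No bound depends on the size of either.

- Training examples $(x_i,y_i)$ are I.I.D., with $y_i\sim p_{x_i}$. We call $y_i$ the *positive* label.

- A *problem* consists of the context distribution, the noise distributions $q_x$ and the score $s^*$.

- A *negative sampling algorithm* knows a class $\mathcal F$ of real-valued scoring functions and sees $n$ examples. It may repeatedly choose an index $i$ and receive an independent *negative* from $q_{x_i}$. Its choices may be randomized and may depend on everything seen so far. It has no other access to $q_x$.

- An algorithm has *budget* $K$ on a problem, for a positive integrable function $K(x)$, if for every set $S$ of contexts it draws in expectation at most $n\,\mathbb E[K(x)1_S(x)]$ negatives for examples with context in $S$. Every algorithm with finite expected cost has a budget. Constant $K$ is the main case.

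Our $s$ is the corrected score $s-\log p_N$ of Ma and Collins. When the noise distribution over candidates is known, one should think of $y$ as the feature vector of a candidate. Computing that vector is the costly step, and its distribution $q_x$ is learned only by sampling. Any context-dependent proposal can serve as $q_x$. Methods that use further structure in the label set, such as dynamic programming, are outside this model.

We use two assumptions.

**Assumption 2.1.** Eq. 1 holds for some $s^*\in\mathcal F$.

**Assumption 2.2.** In addition, $|\log Z(x)|\le B$ for all $x$, where $B$ is known.

Exact self-normalization is the case $B=0$. Assumption 2.2 also covers any model whose partition function can be predicted within a constant factor, since the logarithm of the prediction can be subtracted from every score.

Throughout, $\sigma(u)=1/(1+e^{-u})$ and $\bar s=s-\log K$. We often omit the argument $x$.

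## 3 A Sequential Estimation Algorithm

Figure 1 gives the algorithm. A pilot score $r$ identifies the positives that could be mistaken for noise. For each of them, the algorithm draws negatives until it finds one that could be mistaken for data.

> **Inputs:** $2n$ examples, a finite class $\mathcal F$, the bound $B$, a level $\delta\le1/3$, and integers $K(x)\ge1$ with mean $\bar K$.
>
> **Definitions:** $L=\log(|\mathcal F|/\delta)$ and $N=\lceil n\bar K/L\rceil$.
>
> **Pilot step.** For $i\le n$, draw negatives $y_{i1},\dots,y_{iK(x_i)}$. For $s,s'\in\mathcal F$, let $w$ be the function $(s'-s)/2$ clipped to $[-B,B]$. Put $u=\bar s+w$, $v=\bar s'-w$, and
> $$\Lambda(s,s')=\sum_{i\le n}\Big[\log\frac{\sigma(v(x_i,y_i))}{\sigma(u(x_i,y_i))}+\sum_k\log\frac{\sigma(-v(x_i,y_{ik}))}{\sigma(-u(x_i,y_{ik}))}\Big].$$
> Let $U(s)=\max_{s'}\Lambda(s,s')$, and let $r$ minimize $U$.
>
> **Sequential step.** For each remaining example $(x,y)$:
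>
> - Keep it with probability $a(y)=\sigma(-\bar r(x,y))$. Otherwise draw nothing.
> - If it is kept, draw $y'\sim q_x$ and accept it with probability $b(y')=\sigma(\bar r(x,y'))$. Repeat until one negative is accepted or $N$ have been drawn.
> - If $y'$ is accepted, record $(x,y,y')$.
>
> **Objective.** Let $\xi_s(x,y,y')=(s-r)(x,y)-(s-r)(x,y')$ and
> $$\ell(s)=\sum_{\text{recorded }(x,y,y')}\log\sigma(\xi_s(x,y,y')).$$
>
> **Output.** Among all $s$ with $\ell(s)\ge\max\ell-2L$, return a minimizer $\hat s$ of $U$.

*Figure 1: Sequential NCE.*

The main theorem can be summarized as follows.

**Theorem 3.1** (Informal; Section 4 has the precise statements). *Under Assumption 2.2, sequential NCE draws $O(n\bar K)$ negatives. Its output could not be ruled out by any algorithm with budget $K$ and $cn/L$ examples, even one designed for the problem at hand. Binary and ranking NCE can need quadratically more negatives to reach the same accuracy.*

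The resource counted here is the number of negatives. A direct implementation of the pilot step takes time quadratic in $|\mathcal F|$. The parametric version in Section 4.4 omits that step, and for log-linear models it is an ordinary logistic regression.

### 3.1 A Sketch of the Optimality Argument

Fix a context and define the *overlap measure*
$$m(y)=\frac{p(y)\,Kq(y)}{p(y)+Kq(y)},\qquad |m|=\sum_y m(y).\tag{2}$$
Where $p\gg Kq$, a change of score can be hidden by changing $q$, which is poorly sampled there. Where $Kq\gg p$, it can be hidden by changing $p$. The information about small changes of score is therefore weighted by $m$.

A positive falls in the overlap with probability about $|m|$, and so does at least one of $K$ negatives. To cancel $Z(x)$ we need both events in the same context. With a fixed number of negatives, this has probability about $|m|^2$.

Sequential sampling removes the need for a coincidence. Suppose that $r=\log(p/q)$ and $N=\infty$. Then $pa=Kqb=m$. An example is kept with probability $|m|$ and then costs $K/|m|$ draws on average. The mean cost is still $K$, but informative pairs now arrive at rate $|m|$.

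For any pilot and any cap $N$, the pair $(y,y')$ is recorded with probability
$$\pi_x(y,y')=\gamma_x\,p(y)a(y)\,q(y')b(y'),\qquad \gamma_x=\sum_{k=0}^{N-1}(1-\beta_x)^k,\qquad \beta_x=\sum_y q(y)b(y).$$
Since $pa/(qb)=Ke^{s^*-r}/Z$, we have
$$\pi_x(y,y')=e^{\xi_{s^*}(x,y,y')}\,\pi_x(y',y).\tag{3}$$
The partition function has cancelled, so $\ell$ is an exact conditional log-likelihood.

The remaining difficulty is to find a pilot without already paying the quadratic price. The statistic $\Lambda$ moves two scores toward each other by $B$ before comparing them, which protects it against the unknown $Z$. The resulting pilot is within $2B+1$ of $s^*$, outside a set of average overlap mass $O(L/n)$. The cap $N$ keeps the cost of that set at $O(\bar K)$ per example, and loses overlap mass only $O(L/n)$.

### 3.2 Related Algorithms in Previous Work

Ma and Collins (2018) analyze a fixed number of negatives. Olmin et al. (2024) interpret ranking NCE as contrastive divergence. Neither work gives a lower bound over adaptive sampling algorithms. Drawing negatives until a hard one appears is a familiar heuristic (Weston et al., 2011), as is semi-hard negative mining (Schroff et al., 2015).

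The acceptance probabilities $a$ and $b$ come from the local case-control sampling of Fithian and Hastie (2014), whose estimator also loses a factor 2. Guo and Bondell (2020) apply that method to conditional density estimation. It thins a data set that has already been drawn and fits a binary model. We use the same probabilities to decide which negatives to draw, and we form pairs within a context so that the intercept need not be modeled. Corrected likelihoods for sampled alternatives go back to McFadden (1978). Borgan et al. (1995) give such likelihoods for quota sampling of controls, and for numbers of controls that depend on the case.

The measure $m$ is classical in bridge sampling (Bennett, 1976; Meng and Wong, 1996). The matrix $I_K$ of Section 4.4 is the information of a case-control study with one intercept per context (Prentice and Pyke, 1979; Breslow et al., 2000).

The closest finite-sample work is Micaletto (2026). It characterizes the estimation of normalizing constants by the overlap, using non-adaptive samples from a fixed collection of distributions. Like ours, its lower bound varies an unknown base measure, following Kong et al. (2003). Block and Shetty (2026) treat partition function estimation from noise samples alone. We estimate the score itself, with one positive per context and adaptive sampling.

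Our pilot step uses least favorable pairs (Huber, 1965) and estimation by pairwise tests (Birgé, 2006; Baraud et al., 2017). Our notion of instance optimality follows Donoho and Liu (1991) and Cai and Low (2015).

## 4 Theory

Proofs of the results in this section are in Appendix A. Define
$$\mu=p+Kq,\qquad t=\bar s^*-\log Z,\qquad \phi(u)=\arctan e^{u/2}.$$
Then $p=\mu\sigma(t)$, $Kq=\mu\sigma(-t)$ and $\sin^2\phi(u)=\sigma(u)$. Our divergence is
$$\Delta_x(s,c)=\sum_y\mu(y)\big(\phi(\bar s(y)-c)-\phi(t(y))\big)^2,\qquad D_K(s)=\mathbb E_x\inf_{c\in\mathbb R}\Delta_x(s,c).$$
Up to constants, $D_K$ is the squared Hellinger error of the binary NCE classifier when an oracle supplies the best normalizer for every context.

### 4.1 Arbitrary Algorithms

**Theorem 4.1** (Lower bound). *Fix a problem, a budget $K$ and a score $s$ with $D_K(s)<\varepsilon$. There is a second problem, with the same context distribution and true score $s$, that has the following property. If an algorithm uses $n$ examples and has budget $K$ on the first problem, then its output distributions on the two problems are within total variation distance $3(n\varepsilon)^{1/3}$.*

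### 4.2 Sequential Sampling

**Theorem 4.2** (Upper bound). *Under Assumption 2.2, let $n\ge L$. The pilot step draws $n\bar K$ negatives in expectation. With probability at least $1-3\delta$, the sequential step draws at most $Cn\bar K$ negatives and*
$$D_K(\hat s)<\frac{C\log(|\mathcal F|/\delta)}{n}.$$
*The constant $C$ depends only on $B$.*

*Under Assumption 2.1 alone, for all sufficiently large $n$, with probability at least $1-\delta$ the score $\hat s$ defines the true conditional distribution for almost every $x$.*

The two theorems give optimality for every loss at once. Let $\operatorname{dist}$ be any pseudometric on $\mathcal F$, and set
$$\omega(\varepsilon)=\max\{\operatorname{dist}(s,s^*):s\in\mathcal F,\ D_K(s)<\varepsilon\}.$$

**Corollary 4.3** (Instance optimality). *Under the conditions of Theorem 4.2, sequential NCE has error at most $\omega(CL/n)$ with probability at least $1-3\delta$. Conversely, there is one alternative problem with true score in $\mathcal F$ such that the following holds. Every algorithm with $n$ examples and budget $K$ has error at least $\frac12\omega(1/(216n))$, with probability at least $1/4$, on the given problem or on the alternative.*

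**Remark 4.1.** The alternative problem need not satisfy Assumption 2.2 with the same $B$. For $s=\hat s$ and $\varepsilon=CL/n$, it can be chosen so that its partition function satisfies $|\log Z'|\le3B+3$ outside a set of contexts of probability $O(L/n)$.

**Remark 4.2.** For an infinite class, run the algorithm on a $\delta/(4n)$-net in the supremum norm, with $B+1$ in place of $B$. The bounds of Theorem 4.2 then hold with probability $1-4\delta$. A Lipschitz model with $d$ bounded parameters has $L=O(d\log(n/\delta))$.

**Remark 4.3.** Write $h^2(p,p')=\sum_y(\sqrt p-\sqrt{p'})^2$, and let $p^s_x\propto q_xe^{s}$ be the conditional distribution defined by $s$. If $K$ is constant and $p_x^s\le\Gamma q_x$, then
$$\mathbb E_x h^2(p_x,p^s_x)\le4(1+4\Gamma/K)\,D_K(s).$$
When this ratio bound holds throughout $\mathcal F$ and $K\ge\Gamma$, Theorem 4.2 gives the usual maximum likelihood rate.

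### 4.3 Counterexamples

Call an algorithm *label-blind* if it processes the examples in order and fixes the number of negatives for example $i$ before seeing $y_i$. That number may depend on $x_i$ and on all earlier observations, and the final estimator is arbitrary. This class contains binary and ranking NCE with any schedule for $K$, any regularizer and any additional parameters.

**Theorem 4.4** (Quadratic separation). *There is an absolute constant $c>0$ such that the following holds for every $0<\rho\le1/100$ and every $n$. There are two families of problems, each with a class $\mathcal F=\{s_+,s_-\}$, in which the incorrect score always has $D_1\ge c\rho$, and:*

*(a) The first family satisfies Assumption 2.2 with $B=\log2$. Sequential NCE identifies $s^*$ with probability at least $0.9$ from $O(1/\rho)$ examples and negatives. Any label-blind algorithm that uses $n$ examples, and is correct with probability $3/4$ on every problem, draws at least $1/(100\rho^2)$ negatives in expectation on some problem.*

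*(b) The second family satisfies Assumption 2.1. On it, the same lower bound holds for every negative sampling algorithm.*

Since $n$ is arbitrary, additional training data does not remove the gap. Part (b) shows that Assumption 2.2 cannot be dropped from the rate in Theorem 4.2.

### 4.4 Asymptotic Efficiency

Now let $\mathcal F=\{s(\cdot,\cdot;\theta):\theta\in\Theta\}$ and $s^*=s(\cdot,\cdot;\theta^*)$. The function $K$ need not take integer values.

**Assumption 4.1** (Regularity). The set $\Theta\subset\mathbb R^d$ is compact and convex, with $\theta^*$ in its interior. The score and its first three derivatives in $\theta$ are uniformly bounded, and so is $\log K$.

**Assumption 4.2** (Identifiability). For $\theta\ne\theta^*$, the function $s(x,\cdot;\theta)-s^*(x,\cdot)$ is nonconstant on the support of $q_x$ with positive probability.

Let $f=\nabla_\theta s(x,y;\theta^*)$, and let $\tilde f$ be $f$ minus its mean under $m/|m|$. Define
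$$I_K=\mathbb E_x\sum_y m(y)\,\tilde f(y)\tilde f(y)^\top ,$$
and assume that it is nonsingular. As $K\to\infty$ we have $m\to p$, so $I_K$ tends to the Fisher information of maximum likelihood.

**Theorem 4.5** (Arbitrary algorithms). *Under Assumption 4.1 there are problems $P_\theta$ with true scores $s(\cdot,\cdot;\theta)$, where $P_{\theta^*}$ is the given problem, such that the following holds. Let $v\in\mathbb R^d$ and $\varepsilon>0$. Any sequence of algorithms with budget $K$ on these problems satisfies*
$$\liminf_{n\to\infty}\ \sup_{\|\theta-\theta^*\|\le\varepsilon}n\,\mathbb E_\theta\big(v^\top(\hat\theta_n-\theta)\big)^2\ \ge\ v^\top I_K^{-1}v.$$
*The partition function of $P_\theta$ tends uniformly to $Z$ as $\theta\to\theta^*$.*

**Theorem 4.6** (Sequential sampling). *Under Assumptions 4.1 and 4.2, run the sequential step on $n$ examples with $N=\infty$ and pilot $r=s(\cdot,\cdot;\eta_n)$. Suppose that $\eta_n\in\Theta$ is independent of these examples and converges in probability to a point $\eta$. Let $\hat\theta_n$ maximize $\ell$.*

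*Then $\hat\theta_n$ is consistent and asymptotically normal. If $\eta=\theta^*$, the expected number of negatives in context $x$ tends to $\kappa(x)=K(x)/Z(x)$, and*
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\,2I_\kappa^{-1}).$$

A consistent pilot is obtained by running the same estimator, with any fixed pilot, on a growing but vanishing fraction of the data. The estimator uses no knowledge of $Z$ or $B$. The partition function determines the budget $\kappa$ that is spent, and the covariance is twice the bound of Theorem 4.5 for that budget.

**Remark 4.4.** The factor 2 reflects a real cost of seeing each context once. The following illustration has real-valued labels, so it lies outside our assumptions. Let a draw from $q_x$ come from $\mathcal N(o_x,1)$ with probability $\rho$, and otherwise be a label of score $-\infty$. For real $y$, let $s(y;\theta)=\theta y-\log\rho$. Then $p_x=\mathcal N(o_x+\theta,1)$, and $I_K=K\rho/(1+K\rho)$ at $\theta=0$.

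Give each example an independent hidden $o_x\sim\mathcal N(0,\tau^2)$. Its positive carries Fisher information at most $\tau^{-2}$. Given the earlier observations, its $j$th real-valued negative carries at most $1/(j(j+1))\le1/2$. Any algorithm therefore collects at most $n(\tau^{-2}+K\rho/2)$. The ratio of this to $nI_K$ tends to $1/2$ as $\tau\to\infty$ and then $\rho\to0$.

## 5 A Worked Example

The loss of ranking NCE also appears in ordinary models. Let $x,y\in\{\pm1\}^k$, let the noise be uniform, and take
$$s(x,y;\theta)=\theta\langle x,y\rangle-k\log\cosh\theta,\qquad\theta^*=\tfrac12\log3.$$
Thus $y$ is a copy of $x$ with each bit flipped with probability $1/4$, and $Z=1$.

**Ranking.** Let $y_0$ be the positive and $y_1,\dots,y_K$ the negatives. Write $f_j=f(y_j)$, $w_j=(p/q)(y_j)$ and $\nu_j=w_j/\sum_iw_i$. The asymptotic variance of ranking NCE is $1/I_{R,K}$, where $I_{R,K}=\mathbb E\operatorname{Var}_{j\sim\nu}(f_j)$ (Ma and Collins, 2018, proof of Theorem 4.6). Since $\nu$ is the posterior distribution of the position of the positive in a shuffled list,
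$$I_{R,K}=\tfrac12\mathbb E\sum_j\nu_j(f_0-f_j)^2\le\tfrac K2\,\mathbb E\Big[\frac{w_1}{w_0+w_1}(f_0-f_1)^2\Big].$$
Using $w_0w_1/(w_0+w_1)\le\sqrt{w_0w_1}/2$, we obtain
$$I_{R,K}\le\frac K2\Big(\sum_y\sqrt{pq}\Big)^2\operatorname{Var}_{g}(f)\le\frac{Kk}{2}\Big(\frac{2+\sqrt3}{4}\Big)^k=O(Ke^{-0.069k}).$$
Here $g\propto\sqrt{pq}$ is a product distribution, which gives $\operatorname{Var}_g(f)\le k$.

**Sequential sampling.** Take $K=1$ and let $\alpha=\log(3/2)/\log3$. At Hamming distances $\lfloor\alpha k\rfloor$ and $\lfloor\alpha k\rfloor+1$ from $x$, we have $p/q\in[1/3,3]$, so $m\ge q/4$. By Stirling's formula, each of these shells has noise mass of order $k^{-1/2}e^{-c_0k}$, where
$$c_0=\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)<0.0347.$$
The values of $f$ on the two shells differ by 2. Hence $I_1=\Omega(e^{-0.035k})$.

Asymptotic variance times labels scored per example is therefore $\Omega(e^{0.069k})$ for ranking NCE with any $K$. For sequential NCE it is $O(e^{0.035k})$.

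## 6 Conclusions

The divergence $D_K$ describes what can be learned about an approximately self-normalized conditional model from $K$ negatives per example. Sequential NCE reaches this limit up to a factor $O(L)$, on every problem and for every finite class. Reaching it in general requires the number of negatives to depend on the observed label, and methods that ignore the label can pay quadratically more. We do not know whether the finite-sample pilot guarantee can be achieved in polynomial time for log-linear models.

## References

- Y. Baraud, L. Birgé and M. Sart. 2017. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
- C. H. Bennett. 1976. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- L. Birgé. 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
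- A. Block and A. Shetty. 2026. Partition function estimation under bounded f-divergence. arXiv:2602.23535.
- Ø. Borgan, L. Goldstein and B. Langholz. 1995. Methods for the analysis of sampled cohort data in the Cox proportional hazards model. *Ann. Statist.* 23.
- N. Breslow, J. Robins and J. Wellner. 2000. On the semi-parametric efficiency of logistic regression under case-control sampling. *Bernoulli* 6.
- T. Cai and M. Low. 2015. A framework for estimation of convex functions. *Statist. Sinica* 25.
- D. Donoho and R. Liu. 1991. Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- W. Fithian and T. Hastie. 2014. Local case-control sampling: efficient subsampling in imbalanced data sets. *Ann. Statist.* 42.
- R. Gill and B. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Y. Guo and H. Bondell. 2020. Conditional density estimation via weighted logistic regressions. arXiv:2010.10896.
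- M. Gutmann and A. Hyvärinen. 2012. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- P. Huber. 1965. A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- T. S. Jayram. 2009. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- R. Jozefowicz, O. Vinyals, M. Schuster, N. Shazeer and Y. Wu. 2016. Exploring the limits of language modeling. arXiv:1602.02410.
- A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan. 2003. A theory of statistical models for Monte Carlo integration. *JRSS B* 65.
- Z. Ma and M. Collins. 2018. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*. arXiv:1809.01812.
- D. McFadden. 1978. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*.
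- X.-L. Meng and W. H. Wong. 1996. Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica* 6.
- G. Micaletto. 2026. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
- A. Mnih and Y. W. Teh. 2012. A fast and simple algorithm for training neural probabilistic language models. *ICML*.
- A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. 2024. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688.
- A. van den Oord, Y. Li and O. Vinyals. 2018. Representation learning with contrastive predictive coding. arXiv:1807.03748.
- R. Prentice and R. Pyke. 1979. Logistic disease incidence models and case-control studies. *Biometrika* 66.
- F. Schroff, D. Kalenichenko and J. Philbin. 2015. FaceNet: a unified embedding for face recognition and clustering. *CVPR*.
- J. Weston, S. Bengio and N. Usunier. 2011. WSABIE: scaling up to large vocabulary image annotation. *IJCAI*.

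## A Proofs

We repeatedly use the identity
$$\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}=\cos(\phi(u)-\phi(v)).\tag{4}$$

### A.1 Proofs for Arbitrary Algorithms

**Lemma A.1.** *For any $x,s,c$ there are distributions $q'$ and $p'\propto q'e^{s}$ with*
$$h^2(p,p')+Kh^2(q,q')\le4\Delta_x(s,c).$$

*Proof.* Put $P=\mu\sigma(\bar s-c)$ and $Q=\mu\sigma(c-\bar s)/K$, so that $P=Qe^{s-c}$. By Eq. 4,
$$h^2(p,P)+Kh^2(q,Q)=\sum_y2\mu\big(1-\cos(\phi(\bar s-c)-\phi(t))\big)\le\Delta_x(s,c).\tag{5}$$
Let $p'$ and $q'$ be $P$ and $Q$ normalized. For a unit vector $e$ and a nonzero vector $z$,
$$\big\|e-z/\|z\|\big\|\le2\|e-z\|.\tag{6}$$
Apply this to $(\sqrt p,\sqrt P)$ and to $(\sqrt q,\sqrt Q)$. ∎

**Proof of Theorem 4.1.** Choose a measurable $c(x)$ with $\mathbb E\Delta_x(s,c(x))\le\varepsilon$; by continuity, rational values suffice. Lemma A.1 then defines the second problem. We use a stopped form of the Hellinger chain rule (compare Jayram, 2009).

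Condition on the contexts and the algorithm's random seed. Reveal the positives and then the requested negatives, one at a time. At step $k$, let $\epsilon_k$ be $h^2/2$ for the conditional laws of the next label under the two problems. It is determined before the step. The budget and Lemma A.1 give $\mathbb E\sum_k\epsilon_k\le2n\varepsilon$ under the first problem, after averaging over contexts and seed.

Fix $\lambda>0$ and an integer $k_0$. Interrupt the run after $k_0$ steps, or just before $\sum\epsilon_k$ would exceed $\lambda$. We claim that the two laws of the interrupted run have Hellinger affinity at least $1-\lambda$. This follows by induction on $k_0$. The claim is trivial if $\lambda\ge1$ or no step is taken. Otherwise, the first step has affinity $1-\epsilon_1$, every continuation has affinity at least $1-(\lambda-\epsilon_1)$, and the product of these is at least $1-\lambda$.

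The interrupted runs are therefore within total variation distance $\sqrt{2\lambda}$. For any event $E$ concerning the output, Markov's inequality gives
$$\mathbb P(E)\le\mathbb P'(E)+\sqrt{2\lambda}+2n\varepsilon/\lambda+\mathbb P(\text{more than }k_0\text{ steps}).$$
Let $k_0\to\infty$ and take $\lambda=2(n\varepsilon)^{2/3}$. ∎

**Proof of Corollary 4.3.** The upper bound follows from Theorem 4.2. For the lower bound, apply Theorem 4.1 with $\varepsilon=1/(216n)$ to a score attaining $\omega(\varepsilon)$. The total variation distance is at most $1/2$. No output is at distance less than $\omega(\varepsilon)/2$ from both scores, so the two error probabilities sum to at least $1/2$. ∎

**Proof of Remark 4.3.** Take $p',q'$ from Lemma A.1. The vector $\sqrt{q'p^s/q}$ is a multiple of $\sqrt{p'}$, and its distance from $\sqrt{p^s}$ is at most $\sqrt\Gamma\,h(q,q')$. By Eq. 6,
$$h(p,p^s)\le h(p,p')+2\sqrt\Gamma\,h(q,q').$$
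Apply the Cauchy–Schwarz inequality and Lemma A.1, take the infimum over $c$, and average over $x$. ∎

### A.2 Proofs for Sequential Sampling

In this subsection, $\lesssim$ and $\asymp$ hide constants depending only on $B$. We have $\phi'=\frac12\sin\phi\cos\phi$ and $m=4\mu\phi'(t)^2$. Also, $1-\cos z\asymp z^2$ for $|z|\le\pi/2$.

**Lemma A.2.** *Let $R=6B+2$.*

*(i) If $|u-v|\le R$, then $\sigma(\pm u)\asymp\sigma(\pm v)$ and $|\phi(u)-\phi(v)|\asymp|u-v|\phi'(v)$.*

*(ii) If $|u-v|\ge1$, $|u'-u|\le R$ and $|v'-v|\le R$, then*
$$|\phi(u')-\phi(v')|+\phi'(u')+\phi'(v')\lesssim|\phi(u)-\phi(v)|.$$

*Proof.* The functions $\log\sigma$ and $\log\phi'$ are 1-Lipschitz, which gives (i). For (ii), integrate $\phi'$ over a unit interval at either end of the interval between $u$ and $v$. This gives $|\phi(u)-\phi(v)|\ge e^{-1}\max(\phi'(u),\phi'(v))$. The Lipschitz property, (i) and the triangle inequality complete the proof. ∎

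For $s\in\mathcal F$, let $u,v$ be the functions that Figure 1 associates with the ordered pair $(s^*,s)$. Define
$$A_x(s)=\sum_y\mu\big(1-\cos(\phi(u)-\phi(v))\big),\qquad A(s)=\mathbb E_x\min(1,A_x(s)).$$

**Lemma A.3** (Pilot step). *Under Assumption 2.2, with probability at least $1-\delta$, every $s$ with $U(s)\le U(s^*)$ has $A(s)\le4L/n$.*

*Proof.* Let $\Lambda_i$ be the contribution of example $i$ to $\Lambda(s^*,s)$. Independence and the inequality $z\le e^{z-1}$ give
$$\mathbb E[e^{\Lambda_i/2}\mid x]\le\exp\sum_y\mu\left[\sigma(t)\sqrt{\frac{\sigma(v)}{\sigma(u)}}+\sigma(-t)\sqrt{\frac{\sigma(-v)}{\sigma(-u)}}-1\right].$$
There are three cases for each label:

- If $v>u$, then $u=\bar s^*+B\ge t$, and the bracket is increasing in $t$.
- If $v<u$, then $u=\bar s^*-B\le t$, and the bracket is decreasing in $t$.
- If $v=u$, the bracket vanishes.

In each case, replacing $t$ by $u$ in the bracket does not decrease it. By Eq. 4, the conditional expectation is at most $e^{-A_x(s)}\le1-\frac12\min(1,A_x(s))$.

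Thus $\mathbb Ee^{\Lambda(s^*,s)/2}\le e^{-nA(s)/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\Lambda(s^*,s)\le2L-nA(s)\quad\text{for all }s\in\mathcal F.$$
On this event $U(s^*)\le2L$. Since $\Lambda$ is antisymmetric, we also have $U(s)\ge\Lambda(s,s^*)\ge nA(s)-2L$. ∎

Define $G(s)=\{y:|s(x,y)-s^*(x,y)|\le2B+1\}$.

**Lemma A.4.** *Under Assumption 2.2, let $|c|\le3B+1$. On $G(s)$,*
$$p\sigma(-\bar s)\asymp m\asymp Kq\sigma(\bar s),\qquad\mu\big(\phi(\bar s-c)-\phi(t)\big)^2\asymp m(\bar s-t-c)^2.$$
*On its complement,*
$$\sum_{y\notin G(s)}\Big[\mu\big(\phi(\bar s-c)-\phi(t)\big)^2+m+p\sigma(-\bar s)+Kq\sigma(\bar s)\Big]\lesssim A_x(s).$$

*Proof.* On $G(s)$ we have $|\bar s-t|\le3B+1$. The first claim follows from Lemma A.2(i) and $m=p\sigma(-t)=Kq\sigma(t)$.

Outside $G(s)$ we have $|u-v|>1$, $|t-u|\le2B$ and $|\bar s-v|\le B$. Apply Lemma A.2(ii) with $u'=t$, and with $v'$ equal to $\bar s-c$ or $\bar s$. This bounds the first two terms directly. It bounds the last two through the identity
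$$p\sigma(-\bar s)+Kq\sigma(\bar s)=\mu\big[\sin^2(\phi(t)-\phi(\bar s))+8\phi'(t)\phi'(\bar s)\big].\qquad∎$$

From now on, condition on the pilot step. Define
$$H_x(s)=\sum_{y,y'}\pi_x(y,y')\big(1-\cos(\phi(\xi_s)-\phi(\xi_{s^*}))\big),\qquad H(s)=\mathbb E_xH_x(s),$$
and let $\mathcal C=\{s:\ell(s)\ge\max\ell-2L\}$.

**Lemma A.5** (Sequential step). *Under Assumption 2.1, with probability at least $1-\delta$, we have $s^*\in\mathcal C$ and $H(s)\le2L/n$ for every $s\in\mathcal C$.*

*Proof.* By Eq. 3, given the context and an unordered recorded pair of distinct labels, the order is $(y,y')$ with probability $\sigma(\xi_{s^*}(x,y,y'))$. Pairs with $y=y'$ contribute nothing to $\ell(s)-\ell(s^*)$ or to $H$. Eq. 4 therefore gives
$$\mathbb Ee^{(\ell(s)-\ell(s^*))/2}=(1-H(s))^n.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\ell(s)-\ell(s^*)\le2L-2nH(s)$ for all $s$. Both claims follow. ∎

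The next lemma shows that the two steps together control $D_K$.

**Lemma A.6.** *Under Assumption 2.2, for each $x$ and $s$ there is $c$ with $|c|\le3B+1$ and*
$$\Delta_x(s,c)\lesssim A_x(r)+A_x(s)+H_x(s)+K(x)/N.$$

*Proof.* Write $S=A_x(r)+A_x(s)$, $G=G(r)\cap G(s)$ and $e=\bar s-t$. Let $c$ be the $m$-weighted mean of $e$ on $G$, or zero if $m(G)=0$. Then $|c|\le3B+1$. Put
$$V=\sum_{y\in G}m(y)(e(y)-c)^2\lesssim m(G).$$
By Lemma A.4, labels outside $G(s)$ contribute $\lesssim A_x(s)$ to $\Delta_x(s,c)$. Labels in $G(s)\setminus G$ contribute $\lesssim m(\mathcal Y\setminus G(r))\lesssim A_x(r)$. Labels in $G$ contribute $\lesssim V$. Thus
$$\Delta_x(s,c)\lesssim S+V,$$
and we are done if $m(G)\le S+K/N$.

Suppose that $m(G)>S+K/N$. Lemma A.4 gives
$$K\beta_x\lesssim m(G(r))+A_x(r)\lesssim m(G)+S\lesssim m(G).$$
Also $N>K/m(G)$, so
$$\gamma_x=\frac{1-(1-\beta_x)^N}{\beta_x}\ge\tfrac12\min(N,1/\beta_x)\gtrsim K/m(G).$$
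For $y,y'\in G$, Lemma A.4 now gives $\pi_x(y,y')\gtrsim m(y)m(y')/m(G)$.

For such pairs, both $\xi_{s^*}$ and $\xi_s-\xi_{s^*}=e(y)-e(y')$ are at most $4B+2$ in absolute value. By Lemma A.2(i),
$$H_x(s)\gtrsim\frac1{m(G)}\sum_{y,y'\in G}m(y)m(y')(e(y)-e(y'))^2=2V.\qquad∎$$

**Proof of Theorem 4.2.**

*Accuracy.* Work on the events of Lemmas A.3 and A.5. By definition $U(r)\le U(s^*)$. Since $s^*\in\mathcal C$, we also have $U(\hat s)\le U(s^*)$. Hence $A(r)$ and $A(\hat s)$ are at most $4L/n$, and $H(\hat s)\le2L/n$. With $c(x)$ from Lemma A.6,
$$\mathbb E_x\min\big(1,\Delta_x(\hat s,c(x))\big)\lesssim A(r)+A(\hat s)+H(\hat s)+\bar K/N\lesssim L/n.\tag{7}$$
Letting $c\to\infty$ shows that, for every score $s$,
$$\inf_c\Delta_x(s,c)\le\sum_y\mu\phi(t)^2\le\frac{\pi^2}4\sum_y\mu\sigma(t)=\frac{\pi^2}4.$$
So $D_K(\hat s)$ is at most $\pi^2/4$ times the left side of Eq. 7.

*Cost.* The expected number of draws in context $x$ is $\gamma_x\sum_yp(y)a(y)$. By Lemma A.4, the part of this sum over $G(r)$ is $\lesssim K\beta_x$, and the rest is $\lesssim\min(1,A_x(r))$. Since $\gamma_x\le\min(N,1/\beta_x)$, the expected number of draws is
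$$\lesssim K(x)+N\min(1,A_x(r)).$$
On the event of Lemma A.3, its average over $x$ is $\lesssim\bar K$, because $NL\le2n\bar K$.

The costs $X_i$ of the $n$ examples are I.I.D. in $[0,N]$, so $\mathbb Ee^{X_i/N}\le\exp(2\mathbb EX_i/N)$. With probability at least $1-\delta$, their sum is at most $2n\mathbb EX_i+NL\lesssim n\bar K$.

*Consistency.* Lemma A.5 does not use Assumption 2.2. If $s$ defines the wrong conditional distribution on a set of contexts of positive probability, then $H(s)>0$ for every pilot, already at $N=1$. The quantity $H(s)$ is nondecreasing in $N$, and there are finitely many pairs $(r,s)$. For large $n$, Lemma A.5 excludes all such $s$. ∎

**Proof of Remark 4.1.** In Lemma A.1, the new partition function is $Z'=e^c\sum P/\sum Q$. Use the $c(x)$ of Eq. 7 wherever $\Delta_x(\hat s,c(x))\le1/16$. In those contexts, Eq. 5 and $K\ge1$ put $\sqrt{\sum P}$ and $\sqrt{\sum Q}$ in $[3/4,5/4]$, so $|\log Z'|\le3B+3$. The other contexts have probability $O(L/n)$ by Eq. 7. There, use any $c$ with $\Delta_x(\hat s,c)\le3$. The average of $\Delta_x$ remains $O(L/n)$. ∎

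**Proof of Remark 4.2.** Let $s^\circ$ be a net point within $\zeta=\delta/(4n)$ of $s^*$. Consider the problem with score $s^\circ$ and the same noise. It satisfies Assumption 2.2 with $B+1$, and its $2n$ examples are within total variation distance $4n\zeta=\delta$ of the actual ones. Apply Theorem 4.2 to it. Since $\mu^\circ\asymp\mu$ and $|t^\circ-t|\le2\zeta$, Lemma A.2(i) and $|m|\le1$ give $D_K\lesssim D_K^\circ+\zeta^2$. ∎

### A.3 Proof of Theorem 4.4

*Construction.* Let $J\ge1$, let $M\ge4$ be large, and let contexts be uniform on a large finite set. The labels are $0$ and the pairs $(j,\tau)$ with $1\le j\le J+1$ and $\tau\in\{+,-\}$. Define
$$e^{s_\pm(0)}=1/M,\qquad e^{s_\pm(j,\pm)}=5M^{j-1},\qquad e^{s_\pm(j,\mp)}=4M^{j-1}.$$

A problem is specified by the true score and a hidden state $(j,\tau)$, with $j\le J$, for each context. Put $z=1$ if $\tau$ is the sign of the true score, and $z=1/2$ otherwise. The noise distribution assigns:

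- mass $2\rho$ to $(j,\tau)$ and mass $\rho$ to $(j,-\tau)$;
- mass $\lambda M^{j-1}e^{-s^*(y)}$ to each label $y=(j+1,\pm)$;
- the remaining mass to $0$.

Choose $\lambda\in(0,1)$ so that $Z(x)=zM^{j-1}$. This is possible because $Z/M^{j-1}$ is at most $14\rho+1/M<1/2$ at $\lambda=0$, and exceeds 2 at $\lambda=1$. Family (a) has $J=1$, so $|\log Z|\le\log2$. Family (b) has $J=100n$.

*The divergence.* Take $K=1$. At the two labels $(j,\pm)$ we have $\mu\ge\rho$ and $t\in[\log4,\log10]$. For the incorrect score $s$, the values of $s-t$ at these labels differ by $2\log(5/4)$. After any offset is subtracted, one of them has absolute value at least $\log(5/4)$. Thus $D_1(s)\ge c\rho$. Theorem 4.2 with $\delta=1/30$ gives the upper bound in (a).

*Reduction.* Suppose that an algorithm draws at most $T=1/(100\rho^2)$ negatives in expectation on every problem. Draw the hidden states independently and uniformly. Stop the algorithm after $1000T$ draws, which changes its output with probability at most $0.001$ under each score.

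The run now has bounded length. For large $M$ and $|\mathcal X|$, we may therefore pass to a limiting experiment, with arbitrarily small changes to all probabilities and to the expected cost. These changes are uniform over algorithms. In the limit, each example has its own independent state $(j,\tau)$, and the contexts carry no information. Under either score, a negative equals $(j,\tau)$, $(j,-\tau)$ or $0$ with probabilities $2\rho$, $\rho$ and $1-3\rho$.

The limiting probability of the positive label $(k,+)$, given the state, is:

| State | $(k,+)$ | $(k,-)$ | $(k-1,+)$ | $(k-1,-)$ |
|---|---|---|---|---|
| True score $s_+$ | $10\rho$ | $10\rho$ | $\frac12-7\rho$ | $\frac12-13\rho$ |
| True score $s_-$ | $16\rho$ | $4\rho$ | $\frac12-13\rho$ | $\frac12-7\rho$ |

States with level outside $\{1,\dots,J\}$ are omitted. Reversing all signs gives the table for $(k,-)$.

*Coupling.* The first two columns have the same sum in both rows, and so do the last two. The positive label therefore has the same law under both scores. Couple the two experiments to have the same positives. Given each positive, couple its two states maximally, independently across examples. Let $E_i$ be the event that the two states of example $i$ differ. The table gives
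$$\mathbb P(E_i)=12\rho,\qquad\mathbb P(E_i\mid y_i)=12\rho\quad\text{if }y_i\text{ has level }2,\dots,J.$$
The levels $1$ and $J+1$ have total probability $1/J$.

Use the same contexts and random seed in both runs. For each example, place the nonzero negatives at the same positions in its two sequences of draws. These positions are independent of all states and positives. Outside $E_i$, also use the same values. The runs then agree until a nonzero negative is drawn for an example on which $E_i$ occurs.

Let $W_i$ be the event that the run under $s_+$ draws a nonzero negative for example $i$. Each draw is nonzero with probability $3\rho$, so
$$\sum_i\mathbb P(W_i)\le3\rho T+o(1).$$
Until its first nonzero negative, example $i$ reveals its state only through $y_i$. Hence $W_i$ and $E_i$ are independent given $y_i$. For a label-blind algorithm, $W_i$ is independent of the pair $(y_i,E_i)$.

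In case (a), the runs therefore differ with probability at most $36\rho^2T+o(1)$. In case (b), they differ with probability at most $36\rho^2T+n/J+o(1)$. Including the truncation error, both bounds are below $0.4$. Success with probability $3/4$ under both scores would require them to be at least $1/2$. ∎

### A.4 Proofs for Asymptotic Efficiency

**Proof of Theorem 4.5.** Keep $t$ and $\tilde f$ fixed at their values for the given problem. Let $P_\theta$ have score $s(\cdot,\cdot;\theta)$ and noise
$$q_{x,\theta}(y)\propto q_x(y)\exp\big(-\sigma(t(y))\,(\theta-\theta^*)^\top\tilde f(y)\big).$$
Uniform convergence of the partition functions follows from boundedness.

At $\theta^*$, the log-likelihood gradient of a negative is $-\sigma(t)\tilde f$, and that of a positive is $\sigma(-t)\tilde f$. No centering is needed, because $\sum_ym\tilde f=0$. Moreover,
$$p\sigma(-t)^2+Kq\sigma(t)^2=m.\tag{8}$$

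Assume $v\neq0$. Put $V=v^\top I_K^{-1}v$ and $\theta_z=\theta^*+zI_K^{-1}v$, so that $v^\top\theta_z=v^\top\theta^*+zV$. The derivative in $z$ of the log-likelihood of a run is a sum of bounded martingale differences, and the number of terms has finite expectation. It therefore has mean zero, and its variance $\mathcal I(z)$ is the expected sum of the conditional variances. The budget, Eq. 8 and Assumption 4.1 give
$$\mathcal I(z)\le n(V+O(|z|)).$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that the likelihood is absolutely continuous in $z$ and its logarithmic derivative has mean zero. Under the prior density $z_0^{-1}\cos^2(\pi z/(2z_0))$ on $[-z_0,z_0]$, every estimator satisfies
$$\mathbb E(\hat z-z)^2\ge\big(\mathbb E\,\mathcal I(z)+\pi^2/z_0^2\big)^{-1}.$$
Apply this to $\hat z=v^\top(\hat\theta_n-\theta^*)/V$. For small $z_0$, the supremum in the theorem is at least
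$$\frac{nV^2}{n(V+O(z_0))+\pi^2/z_0^2}.$$
Let $n\to\infty$ and then $z_0\to0$. ∎

**Proof of Theorem 4.6.** By conditioning on the pilot and passing to subsequences, it suffices to treat deterministic $\eta_n\to\eta$. With $N=\infty$ we have $\gamma_x=1/\beta_x$. The ratio $\pi_x(y,y')/(q(y)q(y'))$ is bounded above and away from zero, and is uniformly Lipschitz in the pilot parameter. The summands of $\ell$ and their first three derivatives are uniformly bounded. They and their first two derivatives are also uniformly Lipschitz in the pilot parameter.

Hoeffding's inequality on a finite net of $\Theta$ shows that $\ell/n$ converges uniformly in probability to its expectation $\ell_\infty$ under the pilot $\eta$. By Eq. 3,
$$\ell_\infty(\theta^*)-\ell_\infty(\theta)=\mathbb E_x\sum_{y,y'}\pi_x(y,y')\,\mathrm{kl}\big(\sigma(\xi_{\theta^*}),\sigma(\xi_\theta)\big),$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. By Assumption 4.2, this is positive for $\theta\ne\theta^*$. Continuity and compactness give consistency.

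For every pilot, Eq. 3 shows that the gradient of one summand at $\theta^*$ has mean zero. Its covariance and the expected negative Hessian both equal
$$\mathcal J=\mathbb E_x\sum_{y,y'}\pi_x(y,y')\,\sigma(\xi_{\theta^*})\sigma(-\xi_{\theta^*})\,(f(y)-f(y'))(f(y)-f(y'))^\top.$$
This matrix is continuous in the pilot parameter. It dominates a positive multiple of $I_K$, since all weights are comparable to $q(y)q(y')$. A Taylor expansion and the Lindeberg central limit theorem give
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\mathcal J(\eta)^{-1}).$$

Finally, let $\eta=\theta^*$, and let $m_\kappa$ be the measure of Eq. 2 with $\kappa=K/Z$ in place of $K$. Then
$$\xi_{\theta^*}=0,\qquad pa=m_\kappa,\qquad qb=m_\kappa/\kappa.$$
The limiting expected number of draws is $\sum pa/\sum qb=\kappa$. Also $\pi_x(y,y')=m_\kappa(y)m_\kappa(y')/|m_\kappa|$. Therefore $\mathcal J(\theta^*)=\frac14\cdot2I_\kappa=\frac12I_\kappa$. ∎
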